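# Crossed Templates, a Half-Dimensional Entropy Barrier, and the Cost of Branching in Wasserstein Distance Estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wasserstein distance; minimax estimation; clustered measures; branching templates; fat-shattering dimension; polar bodies.

## Abstract

We study the estimation of $W_p(P,Q)$ from $N$ samples of each measure, when each is carried by at most $K\le N$ balls of radius $s$ in $\mathbb R^d$. The centers and masses of the balls are known, and all source–target distances are of order $r$. Throughout, $d\ge5$ and $p>1$ are fixed, and rates are given up to logarithmic factors. For equally weighted balls that are matched one to one, the upper bound $s\sqrt{K/N}+(s^2/r)(K/N)^{2/d}$ is known. We study how far it extends when mass may branch between balls.

First, we prove that on every configuration the minimax risk is at most
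$$s\sqrt{K/N}+s(K/N)^{4/d}+\frac{s^2}{r}(K/N)^{2/d}.$$

Second, we construct examples showing that the middle term is needed. For $p=2$, even $d\ge10$, $K\asymp\sqrt N$ and $s\le crN^{-1/d}$, the worst-case risk is $sN^{-2/d}$. The curse of dimensionality therefore appears at first order in the radius.

Third, for $p=2$ and sufficiently small balls, we determine the worst-case risk for every $d\ge5$ and $2\le K\le N$. It is $s\sqrt{K/N}$ up to dimension nine. From dimension ten on it can be polynomially larger, and its form depends on the parity of $d$. The same transition holds for every $p>1$, except that dimension ten is undecided when $p\ne2$.

## 1 Introduction

For probability measures $P,Q$ on $\mathbb R^d$, let
$$W_p(P,Q)^p=\min_{\pi\in\Pi(P,Q)}\int h(x-y)\,d\pi(x,y),\qquad h(z):=\|z\|^p .$$
We observe $N$ independent draws from each measure and estimate $W_p(P,Q)$ under absolute loss.

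On the cube, for $d>2p$, the minimax rate is $N^{-1/d}$ up to logarithms [14]. For separated supports and $p>1$ it improves to $N^{-2/d}$ [3, 11], and Kato and Wang [8] describe how the rate depends on a lower bound for the distance. Small supports also help. Weed and Bach [15] bound the empirical Wasserstein error of one clustered measure. Hundrieser, Staudt and Munk [7] show that the error of the empirical cost is controlled by the simpler of the two supports.

The closest earlier work is [5], where both measures lie in $K$ balls of radius $s$ at baseline distance $r$. It treats growing $K$ for *rigid* configurations, in which each source ball sends all of its mass to its own target ball. For equal known weights, its Corollary 19.3 bounds the risk by a template-dependent multiple of
$$s\sqrt{\frac KN}+\frac{s^2}{r}\Big(\frac KN\Big)^{2/d}. \tag{1.1}$$
Growing configurations with *branching* assignments are named there as an unresolved case.

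We give lower bounds for that case, with upper bounds that match in the regimes listed below. Write $\mathfrak R$ for the minimax risk on the least favorable configuration. Write $\mathfrak R\approx\rho$ when $\rho/\log N\lesssim\mathfrak R\lesssim\rho(\log N)^{3/2}$. Put
$$n_\star:=\min\Big\{K,\frac NK\Big\},\qquad
\Psi_m:=\sqrt{\frac KN}\,\max\big\{1,\;n_\star^{1/2-2/m}\big\},\qquad
\Psi_{\rm ev}:=\sqrt{\frac KN}\,K^{-1/d}\,n_\star^{1/2-3/d}.$$

**Theorem (Informal main theorem).** *Let $d\ge5$, $p>1$ and $2\le K\le N$, with $N$ large. Assume that centers and weights are known and that all source–target distances are of order $r$.*

*(i) Up to a factor $(\log N)^{3/2}$, the risk $\mathfrak R$ is bounded by (1.1) plus $s(K/N)^{4/d}$.*

*(ii) If $p=2$ and $s/r\le c\min\{K^{-2},\sqrt{K/N}\}$, then*
$$\mathfrak R\approx
\begin{cases}
s\,\Psi_{(d-1)/2},& d\text{ odd},\\
s\,(\Psi_{d/2-1}+\Psi_{\rm ev}),& d\text{ even}.
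\end{cases}$$

*(iii) For the same radii and every $p>1$, one has $\mathfrak R\approx s\sqrt{K/N}$ if $d\le9$. If $d\ge11$ and $K=\lfloor\sqrt N\rfloor$, then $\mathfrak R$ exceeds (1.1) by a power of $N$.*

The examples place the source and target centers in orthogonal directions. Every coupling of the centers is then optimal, and the positions inside the balls decide where the mass goes. A configuration with $K$ balls on each side can thus have $K^2$ active edges.

The upper bound comes from a geometric obstruction. Each active edge occupies a convex cell in its source ball and another in its target ball. For small balls, the two cells together have at most $d$ thin directions. One of them therefore has at most $\lfloor d/2\rfloor$, and this halves the dimension in the entropy exponent. The argument needs both supports to be clustered, in contrast with [7].

Several ingredients are borrowed. Orthogonal configurations with many tied distances go back to Lenz (see [6]). The paired perturbations are those of [5], and the moment-matching step follows [2, 10]. Counting by primal and polar volumes is familiar from polytope approximation [1]. We also use Minty's map $(x,y)\mapsto x+y$ [13] and the expansion of the cross-difference from the regularity theory of optimal transport [9].

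### Structure of the paper

(1) Section 2 defines the classes and disposes of the first-order term in the rigid case.

(2) Section 3 reduces lower bounds to the construction of margin systems.

(3) Section 4 constructs the crossed templates.

(4) Section 5 bounds the size of every margin system.

(5) Section 6 turns that bound into an estimator.

(6) Section 7 proves the main theorems, and Section 8 lists what is left open.

## 2 Template classes and the rigid benchmark

Let $B$ be the closed unit ball. Unless indicated otherwise, constants depend only on $d$ and $p$.

**Definition 2.1 (Template classes).** Let $0<s\le r/40$. A *$K$-template* is a pair of nonempty sets $\Xi,\Upsilon\subset10rB$, each with at most $K$ points, such that:

- distinct points of the same set are at least $40s$ apart;
- $\|\xi-\upsilon\|\ge r$ for all $\xi\in\Xi$ and $\upsilon\in\Upsilon$.

Set $X=\Xi+sB$ and $Y=\Upsilon+sB$, and let $q$ send each point to the center of its ball. Given probability measures $\bar P,\bar Q$ with supports $\Xi,\Upsilon$, define
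$$\mathcal C:=\{(P,Q)\in\mathcal P(X)\times\mathcal P(Y):\ q_\#P=\bar P,\ q_\#Q=\bar Q\},$$
$$\mathfrak R=\mathfrak R(N,K,r,s):=\sup_{\Xi,\Upsilon,\bar P,\bar Q}\ \inf_{\widehat W}\ \sup_{(P,Q)\in\mathcal C}\mathbb E|\widehat W-W_p(P,Q)|.$$

Dilation gives $\mathfrak R(N,K,r,s)=r\,\mathfrak R(N,K,1,s/r)$. **In all proofs, and throughout Sections 3–6, we take $r=1$.** Then $W_p\in[9/10,22]$ on $\mathcal P(X)\times\mathcal P(Y)$. After clipping, estimating $W_p$ is equivalent up to constants to estimating $T:=W_p^p$.

Call $\mathcal C$ *rigid* if the balls can be paired, with a common weight $\alpha_i$ in pair $i$, so that $T(P,Q)=\sum_i\alpha_iT(P_i,Q_i)$ throughout $\mathcal C$. Here $P_i,Q_i$ are the conditional laws on the two balls. The matched classes of [5] have this property by its Theorem 18.2.

**Proposition 2.2 (Rigid templates have no first-order barrier).** *On a rigid class, the minimax risk is $\lesssim sN^{-1/2}+s^2/r$, whatever the value of $K$.*

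*Proof.* Expand $h$ to first order at $\xi_i-\upsilon_i$ in each pair. This gives
$$T(P,Q)=\sum_i\alpha_ih(\xi_i-\upsilon_i)+\int f\,dP+\int g\,dQ+O(s^2),$$
where $f,g$ are known, affine on each ball, and bounded by $Cs$. Replace the integrals by sample means. ∎

The factor $\sqrt K$ in (1.1) is therefore not attained by rigid templates with very small balls. We will see that it is attained, up to a logarithm, once each ball can feed two others.

## 3 Margin systems and an exact paired reduction

**Definition 3.1 (Margin systems).** An *$\varepsilon$-system* is a finite family $(x_a,y_a)_{a\in A}$ in $X\times Y$, with real numbers $\varphi_a,\psi_a$, such that
$$D(a,b):=h(x_a-y_b)-\varphi_a-\psi_b$$
satisfies $D(a,a)=0$ and $D(a,b)\ge\varepsilon$ for $a\ne b$. Let $\mathsf M(\varepsilon)$ be the largest size of an $\varepsilon$-system.

The system is *paired* if $A$ splits into pairs $\{a,\bar a\}$, with $x_a,x_{\bar a}$ in the same ball, such that $D(a,\bar a)=\min_{b\ne a}D(a,b)$ for every $a\in A$.

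The points $x_a$ are distinct, since $x_a=x_b$ would force $D(a,b)+D(b,a)=0$. The same holds for the $y_a$.

**Lemma 3.2 (Exact paired reduction).** *Take a paired $\varepsilon$-system of size $M$. Let $Q$ be uniform on the $y_a$. For $\theta\in[-1,1]^{M/2}$, let $P_\theta$ give masses $(1\pm\theta_j)/M$ to the two source points of pair $j$. Then there are an affine function $\mathcal A$ and numbers $\varepsilon_j\ge\varepsilon$ such that*
$$T(P_\theta,Q)=\mathcal A(\theta)+\frac1M\sum_j\varepsilon_j|\theta_j|.$$

*Proof.* The terms $\varphi_a+\psi_b$ contribute the same affine function of $\theta$ to every coupling. If $a$ is the heavier member of pair $j$, then mass at least $|\theta_j|/M$ must go from $x_a$ to targets other than $y_a$. Its $D$-cost is at least $D(a,\bar a)$ per unit. Sending exactly this excess to $y_{\bar a}$, and all other mass along the diagonal, attains the bound. The formula follows with $\varepsilon_j=\frac12(D(a,\bar a)+D(\bar a,a))$. ∎

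We use the following consequence of Bernstein's approximation theorem for $|t|$ [2, Lemma 1]. For every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$ and for which
$$\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/k. \tag{3.1}$$

**Proposition 3.3 (Lower bound from a paired system).** *Suppose that some $K$-template carries a paired $\varepsilon$-system of size $M\le N^2$, with $\varepsilon\ge sN^{-3}$. Then, for $N\ge N_0(d,p)$,*
$$\mathfrak R\gtrsim\frac{\varepsilon}{\log N}\min\Big\{1,\sqrt{\frac MN}\Big\}.$$

*Proof.* The ball masses of $P_\theta$ do not depend on $\theta$. After empty balls are dropped, all pairs $(P_\theta,Q)$ lie in one class $\mathcal C$.

Put $k=2\lceil\log N\rceil$ and $\lambda^2=\min\{1,M/(2N)\}$. Under prior $i\in\{0,1\}$, let the $\theta_j/\lambda$ be independent with law $\nu_i$. Lemma 3.2 and (3.1) give
$$\mathbb E_1T-\mathbb E_0T\gtrsim\varepsilon\lambda/k.$$

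The target sample and the pair labels of the source sample have laws free of $\theta$. Given the labels, pair $j$ supplies $N_j$ signs, where $N_j\sim\mathrm{Bin}(N,2/M)$. Their density with respect to uniform signs is
$$\prod_l(1+\theta_j\sigma_l)=\sum_S\theta_j^{|S|}\prod_{l\in S}\sigma_l.$$
By Parseval's identity, the two mixture densities for this pair are at squared $L^2$ distance at most $4\sum_{l>k}\binom{N_j}{l}\lambda^{2l}$. Since $\mathbb E\binom{N_j}{l}\le(2N/M)^l/l!$, this has expectation at most $4/k!$.

Given the labels, different pairs are independent under either prior. The two laws of the data are therefore within total variation $M/\sqrt{k!}$, which decays faster than every power of $N$.

The values $T(P_\theta,Q)$ lie in an interval of length $O(s)$, because mass only moves inside balls. Clip any estimator $\widehat T$ to this interval. Then
$$2\sup_\theta\mathbb E|\widehat T-T|\ge\mathbb E_1T-\mathbb E_0T-|\mathbb E_1\widehat T-\mathbb E_0\widehat T|\ge\frac{c\,\varepsilon\lambda}{k}-\frac{CsM}{\sqrt{k!}}.$$
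The last term is negligible for large $N$. ∎

## 4 Crossed templates

Fix $1\le m\le d$ and a constant $L\ge2$. For every even $n\ge2$, we can choose $\ell\asymp_L n^{-1/m}$, with $L\ell\le1$, and two sets:

- a set $Z\subset\mathbb R^m$ of $n$ points of norm at most $1/2$, split into pairs $\{z,\bar z\}$ at distance $\ell$, with all other distances at least $L\ell$;
- a set $\Omega\subset\mathbb S^m$ of $n$ points at mutual distance at least $L\ell$.

To obtain them, take $n$ points of a grid of spacing $(L+1)\ell$ in the ball of radius $1/4$. For $Z$, use half of these points and their translates by $\ell e_1$. For $\Omega$, lift all of them to a hemisphere. We take $L=2$ except in Proposition 4.3.

In the next two propositions the template has $G$ blocks, each with $n$ source balls and $n$ target balls. We assume $Gn\le K$. All balls receive equal weight.

### 4.1 The quadratic cost

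**Proposition 4.1 (Crossed planes).** *Let $p=2$. In each of the following cases, some $K$-template carries a paired $\varepsilon$-system of size $Gn^2$.*

*(i) $d\ge2m+1$, $\ s\le c\min\{n^{-1/m},G^{-2}\}$, and $\varepsilon\asymp sn^{-2/m}$.*

*(ii) $d=2m$, $\ s\le cG^{-1/d}n^{-2/d}$, and $\varepsilon\asymp sG^{-1/d}n^{-4/d}$.*

*Proof.* Write $\mathbb R^d=\mathbb R^m\times\mathbb R^m\times\mathbb R^{d-2m}$. Choose a scale $\lambda\le1$ and $G$ translations $t\in B$ as follows.

- In case (i), take $\lambda=1$ and translations in the third factor, at mutual distance at least $1/G$.
- In case (ii), take $\lambda\asymp G^{-1/d}$ and translations at mutual distance at least $10\lambda$.

For $a=(t,z,z')$ with $z,z'\in Z$, put
$$x_a=t+(\lambda z,\ sz',\ 0),\qquad y_a=t+(sz,\ \lambda z',\ 0)+5e_1.$$
The centers are obtained by setting $s=0$. The assumed bounds on $s$ make them a template.

The shift $5e_1$ changes $\|x_a-y_b\|^2$ by a function of $a$ plus a function of $b$, so it can be absorbed into $\varphi,\psi$. For $b=(t',w,w')$, set $v=(\lambda z-sw,\ sz'-\lambda w',\ 0)$. Expanding the square and absorbing further such terms, we obtain
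$$D(a,b)=\lambda s\big(\|z-w\|^2+\|z'-w'\|^2\big)+\|t-t'\|^2+2(t-t')\cdot v.$$

Pair $(t,z,z')$ with $(t,z,\overline{z'})$. These indices have the same source ball, and their slack is $\varepsilon:=\lambda s\ell^2$. Every other off-diagonal slack inside the block is at least $\varepsilon$.

Now let $t\ne t'$. In case (i), $t-t'$ is orthogonal to $v$, so $D(a,b)\ge G^{-2}\ge\varepsilon$. In case (ii), $\|v\|\le\sqrt2\lambda$, so $D(a,b)\ge\|t-t'\|(\|t-t'\|-3\lambda)\ge\lambda^2\ge\varepsilon$. ∎

### 4.2 General exponents

**Proposition 4.2 (A sphere and its axis).** *Let $p>1$. Assume that $d\ge2m+2$, or that $d=2m+1$ and $G=1$. If $s\le c\min\{n^{-2/m},G^{-2}\}$, then some $K$-template carries a paired $\varepsilon$-system of size $Gn^2$ with $\varepsilon\asymp sn^{-2/m}$.*

*Proof.* The map $\zeta\mapsto p(1+\|\zeta\|^2)^{p/2-1}\zeta$ is a radial diffeomorphism of $\mathbb R^m$. Let $\zeta(z)$ be its inverse and put $\varrho(z)=p(1+\|\zeta(z)\|^2)^{p/2-1}$. Then $\varrho(z)\zeta(z)=z$. For $\|z\|\le1/2$ we have $\|\zeta(z)\|\le1$ and $\varrho(z)\ge1/2$.

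Write $\mathbb R^d=\mathbb R^{m+1}\times\mathbb R^m\times\mathbb R^{d-2m-1}$. Choose $G$ points $t$ in the unit ball of the last factor, at mutual distance at least $1/G$. For $a=(t,\omega,z)$ with $\omega\in\Omega$ and $z\in Z$, put
$$x_a=(\omega,\ sz,\ t),\qquad y_a=\Big(\frac{s\,\omega}{2\varrho(z)},\ \zeta(z),\ t\Big).$$
Setting $s=0$ again gives the centers of a template. For $b=(t,\omega',z')$ in the same block,
$$\|x_a-y_b\|^2=1+\|\zeta(z')\|^2-\frac{s\,\omega\cdot\omega'}{\varrho(z')}-2s\,z\cdot\zeta(z')+O(s^2).$$
Raising to the power $p/2$ gives
$$h(x_a-y_b)=(1+\|\zeta(z')\|^2)^{p/2}-\tfrac s2\,\omega\cdot\omega'-s\,z\cdot z'+O(s^2).$$
Take $\varphi_a=-s\|z\|^2/2$ and $\psi_a=h(x_a-y_a)-\varphi_a$. Then $D(a,a)=0$ and
$$D(a,b)=\tfrac s4\|\omega-\omega'\|^2+\tfrac s2\|z-z'\|^2+O(s^2).$$

Pair $(t,\omega,z)$ with $(t,\omega,\bar z)$. Their slack is $s\ell^2/2+O(s^2)$, while all other off-diagonal slacks in the block are at least $s\ell^2-O(s^2)$. Moving $b$ to a different block raises the slack by at least $c'G^{-2}$. For $c$ small, the system is therefore paired, with $\varepsilon=s\ell^2/4$. ∎

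The second-order term is produced by translations, as in [11].

**Proposition 4.3 (Translated templates).** *Let $p>1$ and $s\le cK^{-1/d}$. For every even $n\ge2$, some $K$-template carries a paired $\varepsilon$-system of size $Kn$ with $\varepsilon\asymp s^2n^{-2/d}$.*

*Proof.* Take $K$ centers $\xi\in B$ at mutual distance at least $40s$, and take $Z$ with $m=d$. Let $x_a$ run over the points $\xi+sz$, and put $y_a=x_a+5e_1$. We may take
$$D(a,b)=h(x_a-x_b-5e_1)-h(-5e_1)-\nabla h(-5e_1)\cdot(x_a-x_b)\asymp\|x_a-x_b\|^2.$$
For $L=L(d,p)$ large, the partner of each index has the smallest slack. ∎

## 5 A half-dimensional bound on margin systems

This section uses only the following properties of $X$ and $Y$. They lie in $11B$, at distance at least $9/10$ from each other. Each is covered by $K$ balls of radius $s\le1/40$ centered in the set.

Fix an $\varepsilon$-system and write $\varepsilon=s\delta$, with $0<\delta\le1$. Assign to each index one source ball containing $x_a$ and one target ball containing $y_a$.

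Split the centers on each side into $O(1)$ groups of diameter at most $1/10$. This splits the system into $O(1)$ subsystems, and it suffices to count each of them. We may therefore assume that the balls lie in convex sets $X',Y'$ with $X'-Y'\subset\{1/2\le\|z\|\le23\}$. On that set the derivatives of $h$ up to order four are bounded, and $\nabla^2h\succeq cI$.

### 5.1 Source and target cells

For $b\ne a$, define
$$\eta_{ab}=\nabla h(x_a-y_a)-\nabla h(x_a-y_b),\qquad \kappa_{ab}=D(a,b)/s+\|y_a-y_b\|^2,$$
$$\eta'_{ab}=\nabla h(x_b-y_a)-\nabla h(x_a-y_a),\qquad \kappa'_{ab}=D(b,a)/s+\|x_a-x_b\|^2.$$
Let $\Gamma_a$ be the convex hull of $0$ and the vectors $\eta_{ab}/\kappa_{ab}$, over all $b\ne a$ with the same source ball as $a$. Define $\Gamma'_a$ in the same way from $\eta'_{ab}/\kappa'_{ab}$, over all $b\ne a$ with the same target ball.

With $S^\circ=\{w:\ w\cdot z\le1\text{ for all }z\in S\}$, the *cells* of $a$ are
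$$U_a=B\cap\Gamma_a^\circ,\qquad V_a=B\cap(\Gamma'_a)^\circ .$$
Finally, put $H_a=\nabla^2h(x_a-y_a)$.

**Lemma 5.1 (Packing and polarity).** *There is $C_0=C_0(d,p)\ge1$ such that the following hold when $\delta\ge C_0s^2$.*

*(a) Both $U_a$ and $V_a$ contain $c\sqrt\delta\,B$.*

*(b) $\sum_a(\operatorname{vol}U_a+\operatorname{vol}V_a)\lesssim K$.*

*(c) For all $\gamma\in\Gamma_a$ and $\gamma'\in\Gamma'_a$, one has $\gamma\cdot H_a^{-1}\gamma'\le2s/\delta+C$. When $p=2$, this holds with $C=0$.*

*Proof.* For (a), note that $\|\eta_{ab}\|\lesssim\|y_a-y_b\|$ and $\kappa_{ab}\ge2\sqrt\delta\,\|y_a-y_b\|$. Hence $\Gamma_a\subset C\delta^{-1/2}B$. The same holds for $\Gamma'_a$.

For (b), fix a source ball with center $\xi$. For each of its indices put
$$z_a=(x_a-\xi)/s-\nabla h(\xi-y_a).$$
Given two such indices $a\ne b$, set
$$g=\nabla h(\xi-y_a)-\nabla h(\xi-y_b),\qquad \sigma=\frac{D(a,b)+D(b,a)}s+\|g\|^2.$$
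Then $\|g\|\asymp\|y_a-y_b\|$ and $\sigma\ge\sqrt\delta\,\|g\|\ge C_0^{1/2}s\|g\|$.

The function $f(x)=h(x-y_a)-h(x-y_b)$ has gradient $g+O(s\|g\|)$ throughout the ball. It also satisfies
$$f(x_b)-f(x_a)=D(a,b)+D(b,a),\qquad \nabla f(x_a)=\eta_{ab},\qquad \nabla f(x_b)=-\eta_{ba}.$$
For $C_0$ large, the first identity gives
$$g\cdot(z_b-z_a)=\sigma+O(s\|g\|)\ge\sigma/2.$$
The other two give $g\cdot w\le\kappa_{ab}+O(s\|g\|)\lesssim\sigma$ for $w\in U_a$, and $-g\cdot w\lesssim\sigma$ for $w\in U_b$.

For a small constant $c$, the sets $z_a+cU_a$ belonging to this ball are therefore disjoint. They lie in $CB$, so their volumes sum to $O(1)$. Sum over the $K$ balls, and argue symmetrically for the $V_a$.

For (c), fix $a$ and consider the cross-difference
$$F(x,y)=h(x-y_a)+h(x_a-y)-h(x-y)-h(x_a-y_a).$$
Put $\eta(y)=\nabla_xF(x_a,y)$ and $\eta'(x)=\nabla_yF(x,y_a)$. These maps vanish at $y_a$ and $x_a$ respectively, and both have derivative $H_a$ there. Hence
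$$R(x,y):=F(x,y)-\eta(y)\cdot H_a^{-1}\eta'(x)$$
vanishes to second order on $\{x=x_a\}$ and on $\{y=y_a\}$. Taylor's formula in each variable yields
$$|R(x,y)|\le C\|x-x_a\|^2\|y-y_a\|^2.$$
When $p=2$, $R$ is identically zero.

For $b,b'\ne a$, we have
$$F(x_{b'},y_b)=D(b',a)+D(a,b)-D(b',b)\le s(\kappa'_{ab'}+\kappa_{ab}).$$
Since $\kappa_{ab},\kappa'_{ab'}\ge\delta$, it follows that
$$\eta_{ab}\cdot H_a^{-1}\eta'_{ab'}\le(2s/\delta+C)\,\kappa_{ab}\kappa'_{ab'}.$$
Divide by $\kappa_{ab}\kappa'_{ab'}$ and take convex combinations. ∎

Fix $a$ and drop the subscript. By John's theorem there is a centered ellipsoid $E$ with $x+E\subset U\subset x+dE$ for some $x$. Since $0\in U$, we have $U\subset2dE$. Let $u_1\le\dots\le u_d$ be the semi-axes of $E$, and define $v_1\le\dots\le v_d$ from $V$ in the same way. Under the hypothesis of Lemma 5.1,
$$\operatorname{vol}U\asymp\prod_iu_i,\qquad \operatorname{vol}V\asymp\prod_iv_i,\qquad \sqrt\delta\lesssim u_i,v_i\le1. \tag{5.1}$$
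The bipolar theorem also gives
$$(2dE)^\circ\subset U^\circ=\operatorname{conv}(\Gamma\cup B)\subset\Gamma+B. \tag{5.2}$$

**Lemma 5.2 (Thin directions on one side are thick on the other).** *Let $\delta\ge C_0s^2$ and $\Lambda=\max\{1,s/\delta\}$. If $u_i\le1/(4d)$, then*
$$v_{d+1-i}\gtrsim\min\{1,\ 1/(\Lambda u_i)\}.$$
*The same holds with $u$ and $v$ exchanged.*

*Proof.* Let $W$ be the span of the $i$ shortest axes for $U$. Let $W'$ be the span of the $d+1-i$ shortest axes for $V$. Their dimensions add up to $d+1$, so some unit vector $w\in W$ has $Hw\in W'$.

Put $\rho=1/(2du_i)\ge2$. By (5.2), there is $\gamma\in\Gamma$ with $\|\gamma-\rho w\|\le1$. By Lemma 5.1(c), $tH^{-1}\gamma\in V$ for $t=c\min\{1/\Lambda,1/\rho\}$. Since $Hw\in W'$,
$$v_{d+1-i}\gtrsim(tH^{-1}\gamma)\cdot Hw=t\,\gamma\cdot w\ge t\rho/2. \qquad ∎$$

### 5.2 A third packing in even dimension

Let $d=2k$. Call an index *balanced* if $u_k,v_k\le1/(32d)$.

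**Lemma 5.3 (Balanced indices).** *Let $p=2$, $d=2k$ and $\delta\ge\max\{s,C_0s^2\}$. Then the number of balanced indices is $\lesssim K^{2/3}\delta^{-d/3}$.*

*Proof.* Here $H=2I$, so Lemma 5.1(c) reads
$$\gamma\cdot\gamma'\le4s/\delta\le4\qquad(\gamma\in\Gamma,\ \gamma'\in\Gamma'). \tag{5.3}$$

*Step 1: a two-sided bound.* Fix a balanced index, and let $W,W'$ be the spans of the $k$ shortest axes of its two cells. Let $\mathcal E\subset W$ and $\mathcal E'\subset W'$ be the ellipsoids along these axes, with semi-axes $1/(2du_i)$ and $1/(2dv_i)$ for $i\le k$. Each contains the ball of radius $16$ in its subspace. By (5.2),
$$\mathcal E\subset\Gamma+B,\qquad \mathcal E'\subset\Gamma'+B.$$

For unit vectors $w\in W$ and $w'\in W'$, (5.3) now gives $256\,|w\cdot w'|\le4+32+1$. Thus $\mathbb R^d=W\oplus W'$, and both projections of this decomposition have norm at most $2$.

Define the compact convex sets
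$$\Sigma=\{\gamma\in\Gamma:\ \gamma+\bar\gamma\in W^\perp\text{ for some }\bar\gamma\in\Gamma\},$$
$$\Sigma'=\{\gamma'\in\Gamma':\ \gamma'+\bar\gamma'\in W\text{ for some }\bar\gamma'\in\Gamma'\}.$$
For such vectors, $(\gamma+\bar\gamma)\cdot(\gamma'+\bar\gamma')=0$. Applying (5.3) to three of the four terms gives
$$\gamma\cdot\gamma'\ge-12s/\delta\qquad(\gamma\in\Sigma,\ \gamma'\in\Sigma'). \tag{5.4}$$

*Step 2: the volume of $\Sigma+\Sigma'$.* We use cancellation for compact convex sets: $S_1+S_3\subset S_2+S_3$ implies $S_1\subset S_2$.

Let $\pi$ be the orthogonal projection onto $W$. Then $\pi B\subset\frac14\mathcal E$, so $\mathcal E\subset\pi\Gamma+\frac14\mathcal E$. Cancellation gives $\frac34\mathcal E\subset\pi\Gamma$.

If $\gamma\in\Gamma$ is within distance $1$ of $\frac12\mathcal E$, then $-\pi\gamma\in\frac34\mathcal E\subset\pi\Gamma$, so $\gamma\in\Sigma$. Hence $\frac12\mathcal E\subset\Sigma+B$. The projection onto $W'$ along $W$ gives $\frac12\mathcal E'\subset\Sigma'+B$ in the same way.

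Since $2B\subset\frac14(\mathcal E+\mathcal E')$, another cancellation yields $\frac14(\mathcal E+\mathcal E')\subset\Sigma+\Sigma'$. By Lemma 5.2, $u_i,v_i\gtrsim1$ for $i>k$. Therefore
$$\operatorname{vol}(\Sigma+\Sigma')\,\operatorname{vol}U\,\operatorname{vol}V\gtrsim1. \tag{5.5}$$

*Step 3: disjointness.* Put $t=\delta/40$ and, for balanced $a$, set
$$Z_a=x_a+y_a+t(\Sigma_a+\Sigma'_a).$$
For probability vectors $\mu,\nu$ on $A$, write $x_\mu=\sum_b\mu_bx_b$ and $y_\nu=\sum_b\nu_by_b$, and extend $D$ bilinearly. Since the cost is quadratic,
$$D(\mu,\nu')+D(\mu',\nu)-D(\mu,\nu)-D(\mu',\nu')=2(x_\mu-x_{\mu'})\cdot(y_\nu-y_{\nu'}). \tag{5.6}$$

Each $\gamma\in\Sigma_a$ has the form $\sum_{b\ne a}2\omega_b(y_b-y_a)/\kappa_{ab}$, with $\omega_b\ge0$ and $\sum_b\omega_b\le1$. Thus $y_a+t\gamma=y_\nu$, where $\nu_b=2t\omega_b/\kappa_{ab}$ for $b\ne a$. This vector has $\nu_a\ge1/2$ and $D(a,\nu)\le2ts$.

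Likewise, each $\gamma'\in\Sigma'_a$ gives $x_a+t\gamma'=x_\mu$, with $\mu_a\ge1/2$ and $D(\mu,a)\le2ts$. By (5.6) and (5.4),
$$D(\mu,\nu)=D(\mu,a)+D(a,\nu)-2t^2\gamma\cdot\gamma'\le4ts+24t^2s/\delta<\varepsilon/4.$$

Suppose that $Z_a$ meets $Z_b$ for some $b\ne a$. Write the common point as $x_\mu+y_\nu=x_{\mu'}+y_{\nu'}$, using these representations for $a$ and $b$. The right side of (5.6) is then nonpositive. But $D(\mu,\nu')\ge\mu_a\nu'_b\,\varepsilon\ge\varepsilon/4$, and similarly $D(\mu',\nu)\ge\varepsilon/4$. The left side is therefore positive, a contradiction.

The sets $Z_a$ are thus disjoint subsets of $22B$. By (5.5), Hölder's inequality and Lemma 5.1(b),
$$\#\{\text{balanced }a\}\cdot\delta^{d/3}\lesssim\sum_{a\text{ balanced}}\big(\operatorname{vol}Z_a\,\operatorname{vol}U_a\,\operatorname{vol}V_a\big)^{1/3}\lesssim K^{2/3}. \qquad ∎$$

### 5.3 The counting theorem

**Theorem 5.4 (Size of margin systems).** *Let $p>1$ and $0<\delta\le1$.*

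*(i) $\mathsf M(s\delta)\lesssim K\delta^{-d/4}+K(s/\delta)^{d/2}$.*

*(ii) If $\delta\ge s$, then $\mathsf M(s\delta)\lesssim\min\{K^2,\ K\delta^{-\lfloor d/2\rfloor/2}\}$.*

*(iii) If $\delta\ge s$, $p=2$ and $d$ is even, then $\mathsf M(s\delta)\lesssim K\delta^{-(d-2)/4}+K^{2/3}\delta^{-d/3}$.*

*Proof.* The function $\mathsf M$ is nonincreasing. Replacing each ball by $O(1)$ smaller ones, we may therefore assume that $s\le1/C_0$.

(i) Suppose first that $\delta\ge C_0s^2$, so that $1/\Lambda\ge\sqrt\delta$. Lemma 5.2 and (5.1) give $u_iv_{d+1-i}\gtrsim\sqrt\delta$ for every $i$. Hence $\operatorname{vol}U_a+\operatorname{vol}V_a\gtrsim\delta^{d/4}$. Lemma 5.1(b) gives $\mathsf M(s\delta)\lesssim K\delta^{-d/4}$.

If $\delta<C_0s^2$, define $s_1<s$ by $C_0s_1^3=s\delta$. Cover each side by $O(K(s/s_1)^d)$ balls of radius $s_1$. The first case, with $\delta_1=C_0s_1^2$, gives
$$\mathsf M(s\delta)\lesssim K(s/s_1)^ds_1^{-d/2}\asymp K(s/\delta)^{d/2}.$$

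(ii) Now $\Lambda=1$, so Lemma 5.2 gives $\max\{u_i,v_{d+1-i}\}\gtrsim1$. Take $i=\lfloor d/2\rfloor+1$. One of the two cells then has at least $\lceil d/2\rceil$ axes of constant length, so its volume is $\gtrsim\delta^{\lfloor d/2\rfloor/2}$. Apply Lemma 5.1(b).

If $a\ne b$ share both of their balls, then
$$2s^2\le D(a,b)+D(b,a)\lesssim\|x_a-x_b\|\,\|y_a-y_b\|.$$
This forces $\|x_a-x_b\|\gtrsim s$. Each of the $K^2$ pairs of balls therefore carries $O(1)$ indices.

(iii) An unbalanced index has a cell of volume $\gtrsim\delta^{(d-2)/4}$. Count these indices by Lemma 5.1(b), and the others by Lemma 5.3. ∎

## 6 A direct estimator on arbitrary templates

We return to Definition 2.1. For bounded functions $g$ on $Y$ and $f$ on $X$, put
$$g^h(x)=\inf_{y\in Y}[h(x-y)-g(y)],\qquad f^h(y)=\inf_{x\in X}[h(x-y)-f(x)].$$
Call $(f,g)$ *conjugate* if $f=g^h$ and $g=f^h$. Such functions are $C$-Lipschitz. By Kantorovich duality, $T(P,Q)$ is the maximum of $\int f\,dP+\int g\,dQ$ over conjugate pairs.

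### 6.1 Entropy and localization of the potentials

A class $\mathcal F$ *$\varepsilon$-shatters* the points $(x_a)$ if there are levels $t_a$ with the following property. For every set of indices, some $f\in\mathcal F$ has $f(x_a)\le t_a$ on that set and $f(x_a)\ge t_a+\varepsilon$ off it. Let $\operatorname{fat}(\mathcal F,\varepsilon)$ be the largest size of a shattered set. The external input is the following.

**Theorem 6.1 (Mendelson–Vershynin [12, Theorem 1]).** *There are absolute constants $C,c_1>0$ such that the following holds. If the functions in $\mathcal F$ are bounded by $R$, then for every probability measure $\mu$ and every $0<\varepsilon<R$, the covering numbers satisfy*
$$\log\mathcal N(\mathcal F,L^2(\mu),\varepsilon)\le C\operatorname{fat}(\mathcal F,c_1\varepsilon)\log(2R/\varepsilon).$$

**Lemma 6.2 (Shattered sets are margin systems).** *The first members of conjugate pairs form a class $\mathcal F$ with $\operatorname{fat}(\mathcal F,\varepsilon)\le\mathsf M(\varepsilon)$. So do the second members.*

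*Proof.* Let $(x_a)$ be shattered. For each $b$, choose $f_b$ with $f_b(x_b)\le t_b$ and $f_b(x_a)\ge t_a+\varepsilon$ for all $a\ne b$. Let $y_b$ attain the infimum defining $f_b(x_b)$. For $a\ne b$,
$$h(x_a-y_b)-h(x_b-y_b)\ge f_b(x_a)-f_b(x_b)\ge t_a-t_b+\varepsilon.$$
Take $\varphi_a=t_a$ and $\psi_b=h(x_b-y_b)-t_b$. The second claim is symmetric. ∎

Let $(\bar f,\bar g)$ be optimal potentials for $(\bar P,\bar Q)$, extended as constants on the balls. The next lemma is a proximity estimate of the kind used in linear programming [4]. It keeps factors of $\log(1/s)$ out of the risk.

**Lemma 6.3 (Dual proximity).** *Every $(P,Q)\in\mathcal C$ has an optimal conjugate pair within uniform distance $C_1Ks$ of $(\bar f,\bar g)$, where $C_1=C_1(d,p)$.*

*Proof.* Let $\bar\pi$ be an optimal coupling of $\bar P,\bar Q$, and put $e(x,y)=h(x-y)-\bar f(x)-\bar g(y)$. For some $\omega=Cs$, we have $e\ge-\omega$ everywhere, and $e\le\omega$ on each pair of balls charged by $\bar\pi$. Every ball belongs to a charged pair. Hence $\bar g^h$ and $\bar f^h$ are within $\omega$ of $\bar f$ and $\bar g$.

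Take an optimal conjugate pair $(f,g)$ for $(P,Q)$. Set $F=f-\bar f$ and $G=\bar g-g$, so that $F(x)-G(y)\le e(x,y)$. The values of $F$ and $G$ fill at most $2K$ intervals, each of length $O(s)$. Let $J$ be the $\omega$-neighborhood of their union, and put
$$\vartheta(t)=\int_{-\infty}^t\mathbf 1_J.$$
Then $0\le\vartheta\le CKs$ and
$$\vartheta(F(x))-\vartheta(G(y))\le\max\{F(x)-G(y),-\omega\}\le e(x,y).$$
So the pair $(f_1,g_1)=(\bar f+\vartheta\circ F,\ \bar g-\vartheta\circ G)$ is dual feasible.

The function $\chi(t)=t-\vartheta(t)$ is nondecreasing and constant on each component of $J$. Thus $\chi\circ F$ and $\chi\circ G$ are constant on each ball. On a charged pair we have $F\le G+\omega$, so $\chi(F)\le\chi(G+\omega)=\chi(G)$. Integrating against $\bar\pi$ gives
$$\int\chi\circ F\,dP\le\int\chi\circ G\,dQ.$$
Hence $(f_1,g_1)$ is also optimal. Replace it by $(g_1^h,g_1^{hh})$. This pair is optimal and conjugate, and it obeys the required bound because conjugation does not increase uniform distances. ∎

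### 6.2 The estimator

Let $\mathcal G$ be the compact set of conjugate pairs within $C_1Ks$ of $(\bar f,\bar g)$. With $P_N,Q_N$ the empirical measures, define
$$\widehat T=\max_{(f,g)\in\mathcal G}\Big[\int f\,d\bar P+\int g\,d\bar Q+\int(f-f\circ q)\,dP_N+\int(g-g\circ q)\,dQ_N\Big].$$
Also put
$$\Phi:=\sup_{0<\delta\le1}\ \delta\sqrt{\min\{\mathsf M(s\delta),N\}/N}.$$

**Proposition 6.4 (Risk in terms of margin systems).** *For $N\ge2$ and $K\le N$,*
$$\sup_{\mathcal C}\mathbb E|\widehat T-T|\lesssim s\Phi(\log N)^{3/2}.$$
*When the weights are unknown, the plug-in estimator satisfies*
$$\sup_{\mathcal P(X)\times\mathcal P(Y)}\mathbb E|T(P_N,Q_N)-T|\lesssim\big(s\Phi+\sqrt{K/N}\big)(\log N)^{3/2}.$$

*Proof.* By Lemma 6.3, replacing $P_N,Q_N$ by $P,Q$ in the definition of $\widehat T$ gives $T$. Therefore
$$|\widehat T-T|\le\sup_{\mathcal G}\Big|\int(f-f\circ q)\,d(P_N-P)\Big|+\sup_{\mathcal G}\Big|\int(g-g\circ q)\,d(Q_N-Q)\Big|.$$
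The integrands are bounded by $Cs$, so we may assume that $\Phi$ is smaller than a suitable constant. Also $\Phi\ge N^{-1/2}$, because $\mathsf M\ge1$.

Apply Theorem 6.1 and Lemma 6.2 to the functions $f-\bar f$, with $R\asymp Ks$ and $\mu=\frac12(P_N+q_\#P_N)$. An $\varepsilon$-net for them in $L^2(\mu)$ gives a $2\varepsilon$-net for the functions $f-f\circ q$ in $L^2(P_N)$. For $\varepsilon\ge sN^{-1/2}$, the logarithm of its size is $\lesssim\mathsf M(c_1\varepsilon)\log N$. The same holds on the target side.

Symmetrization and Dudley's entropy bound, truncated at $\varepsilon_0=2s\Phi/c_1$, now give
$$\mathbb E|\widehat T-T|\lesssim s\Phi+\sqrt{\log N}\int_{\varepsilon_0}^{Cs}\sqrt{\mathsf M(c_1\varepsilon)/N}\,d\varepsilon.$$
If $\Phi<\delta\le1$, the definition of $\Phi$ forces $\mathsf M(s\delta)<N$, and hence $\sqrt{\mathsf M(s\delta)/N}\le\Phi/\delta$. Together with monotonicity of $\mathsf M$, this bounds the integrand by $Cs\Phi/\varepsilon$. The integral is therefore $\lesssim s\Phi\log N$.

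For the plug-in estimator, use all conjugate pairs, normalized to be bounded by a constant. The same argument gives $(\log N)^{3/2}$ times
$$\sup_{0<\varepsilon\le1}\varepsilon\sqrt{\min\{\mathsf M(\varepsilon),N\}/N}.$$
The range $\varepsilon\le s$ contributes $s\Phi$. For $\varepsilon\ge s$, Theorem 5.4(i) gives $\mathsf M(\varepsilon)\le\mathsf M(s)\lesssim K$. ∎

## 7 The branching phase diagram

We restore the baseline $r$ in the statements. The proofs use the elementary bound
$$\sup_{0<\delta\le1}\delta\sqrt{\min\{A\delta^{-\beta},R\}}\le
\begin{cases}\sqrt A,&0<\beta\le2,\\ \sqrt R\,(A/R)^{1/\beta},&\beta\ge2.\end{cases} \tag{7.1}$$

**Theorem 7.1 (An envelope for all templates).** *Let $d\ge5$, $p>1$, $N\ge2$, $K\le N$ and $0<s\le r/40$. Then*
$$\mathfrak R\lesssim(\log N)^{3/2}\Big[s\sqrt{\frac KN}+s\Big(\frac KN\Big)^{4/d}+\frac{s^2}r\Big(\frac KN\Big)^{2/d}\Big].$$
*With $r\sqrt{K/N}$ in place of $s\sqrt{K/N}$, the same bound holds for the plug-in estimator on all of $\mathcal P(X)\times\mathcal P(Y)$.*

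*Proof.* Insert Theorem 5.4(i) into Proposition 6.4. Apply (7.1) with $R=N$, once with $(A,\beta)=(K,d/4)$ and once with $(A,\beta)=(Ks^{d/2},d/2)$. ∎

For $d\le8$ the middle term is at most the first. In those dimensions, (1.1) extends to every branching template, up to logarithms.

**Corollary 7.2 (Sharpness at $K=\sqrt N$).** *Let $p=2$, let $d\ge8$ be even, and let $K=\lfloor\sqrt N\rfloor$ with $N\ge N_0(d)$. For every $0<s\le crK^{-1/d}$,*
$$\mathfrak R\approx sN^{-2/d}+\frac{s^2}{r}N^{-1/d}.$$

*Proof.* The upper bound is Theorem 7.1.

If $s\le c'N^{-1/d}$, use Proposition 4.1(ii) with $G=1$ and $n=2\lfloor K/2\rfloor$. It gives a paired system of size $\asymp N$ with $\varepsilon\asymp sN^{-2/d}$.

For larger $s$, use Proposition 4.3 with $n\asymp N/K$. It gives a paired system of size $\asymp N$ with $\varepsilon\asymp s^2N^{-1/d}$.

In each case $\varepsilon$ has the order of the claimed rate, and Proposition 3.3 applies. ∎

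**Theorem 7.3 (The worst-case rate for small balls).** *Let $d\ge5$ and $p>1$. There are constants $c_0,N_0$, depending only on $d$ and $p$, such that the following hold whenever*
$$N\ge N_0,\qquad 2\le K\le N,\qquad 0<\frac sr\le c_0\min\Big\{K^{-2},\sqrt{\frac KN}\Big\}.$$

*(i) If $p=2$, then $\mathfrak R\approx s\Psi_{(d-1)/2}$ for odd $d$, and $\mathfrak R\approx s(\Psi_{d/2-1}+\Psi_{\rm ev})$ for even $d$.*

*(ii) For every $p>1$,*
$$\frac{s\,\Psi_{\lfloor d/2\rfloor-1}}{\log N}\lesssim\mathfrak R\lesssim s\,\Psi_{\lfloor d/2\rfloor}(\log N)^{3/2}.$$

*(iii) For every $p>1$, if $d$ is odd and $K\le\sqrt N$, then $\mathfrak R\approx s\Psi_{(d-1)/2}$.*

*Proof.* We begin with the upper bounds. Values $\delta<s$ contribute at most $s\le\sqrt{K/N}$ to $\Phi$. For $\delta\ge s$, Theorem 5.4(ii) gives
$$\min\{\mathsf M(s\delta),N\}\lesssim\min\{K^2,N\}=Kn_\star.$$
Apply (7.1) with $R=Kn_\star$. A term $K\delta^{-m/2}$ in Theorem 5.4 contributes $O(\Psi_m)$ to $\Phi$. The term $K^{2/3}\delta^{-d/3}$, for even $d\ge6$, contributes $O(\Psi_{\rm ev})$. Proposition 6.4 now gives all three upper bounds.

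For the lower bounds, take $G=\lfloor K/n\rfloor$, with either $n=2$ or $n=\max\{2,2\lfloor n_\star/2\rfloor\}\asymp n_\star$. The assumption $s\le c_0K^{-2}$ implies every restriction on $s$ in Propositions 4.1 and 4.2. The resulting systems have size $Gn^2\asymp Kn\le2N$, and $\varepsilon\ge sN^{-3}$ for large $N$. Proposition 3.3 gives
$$\mathfrak R\gtrsim\frac{\varepsilon}{\log N}\sqrt{\frac{Kn}N}.$$

With $n=2$ and $m=1$, Proposition 4.2 yields $\mathfrak R\gtrsim s\sqrt{K/N}/\log N$ for every $p>1$. With $n\asymp n_\star$ and $\varepsilon\asymp sn^{-2/m}$, the same bound holds with the extra factor $n_\star^{1/2-2/m}$. Together these give $\mathfrak R\gtrsim s\Psi_m/\log N$ for each of the following values of $m$:

- $m=\lfloor(d-1)/2\rfloor$ when $p=2$, by Proposition 4.1(i);
- $m=\lfloor d/2\rfloor-1$ for every $p>1$, by Proposition 4.2;
- $m=(d-1)/2$ when $d$ is odd and $K\le\sqrt N$, by Proposition 4.2, since then $G=1$.

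Finally, let $p=2$ and let $d$ be even. Proposition 4.1(ii) gives $\varepsilon\asymp sK^{-1/d}n_\star^{-3/d}$, and hence $\mathfrak R\gtrsim s\Psi_{\rm ev}/\log N$. ∎

**Corollary 7.4 (The critical dimension).** *Assume the hypotheses of Theorem 7.3.*

*(i) If $5\le d\le9$, then $\mathfrak R\approx s\sqrt{K/N}$ for every $p>1$.*

*(ii) Let $K=\lfloor\sqrt N\rfloor$. If $d\ge11$, or if $d=10$ and $p=2$, then*
$$\mathfrak R\gtrsim\frac{N^{1/20}}{\log N}\Big[s\sqrt{\frac KN}+\frac{s^2}r\Big(\frac KN\Big)^{2/d}\Big].$$

*Proof.* For $m\le4$ we have $\Psi_m=\sqrt{K/N}$, which gives (i).

In (ii), $n_\star=K$. For $d\ge11$, Theorem 7.3 supplies a lower bound with some $m\ge5$, and then $\Psi_m\ge K^{1/10}\sqrt{K/N}$. For $d=10$ we have $\Psi_{\rm ev}=K^{1/10}\sqrt{K/N}$. The second term in the bracket is at most the first, because $s/r\le\sqrt{K/N}$. ∎

*Remark 7.5 (Unknown weights).* The new term can also dominate when the weights are unknown. Let $p=2$, let $d\ge14$ be even, and take $K=\lfloor\sqrt N\rfloor$ and $N^{2/d-1/4}\le s/r\le cN^{-1/d}$. Theorem 7.1 bounds the plug-in risk by $CsN^{-2/d}(\log N)^{3/2}$ on every template. The lower bound of Corollary 7.2 remains valid on the larger class, so this rate is optimal in the worst case, up to logarithms.

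## 8 What remains open after the branching theorem?

*Discussion 8.1.* Four questions are not settled here.

(a) For $p\ne2$ and $d\ge10$, the two bounds in Theorem 7.3(ii) can differ by a power of $N$, and part (iii) closes this gap only for odd $d$ and $K\le\sqrt N$. In particular, we do not know whether (1.1) fails in dimension ten when $p\ne2$. The sphere in Proposition 4.2 uses one more dimension than the planes in Proposition 4.1, and it is unclear whether this loss is necessary.

(b) Theorem 7.1 covers all radii, but we have not determined the exact rate for every pair $(K,s)$ outside the ranges of Corollary 7.2 and Theorem 7.3.

(c) The upper and lower bounds differ by logarithmic factors, which we have not tried to optimize.

(d) All cross-distances here are comparable to the size of the template. Templates whose baselines collapse relative to that size are not covered, and our results do not decide Conjectures 20.2 and 20.4 of [5] on the unrestricted rate.

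## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal area-sensitive bounds for polytope approximation. *Proceedings of the 28th Symposium on Computational Geometry*, 2012.

[2] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

[3] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *Advances in Neural Information Processing Systems*, 33, 2020.

[4] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[5] *Diagonal exact theory, shrinking matched-template phase diagrams, and finite-template classes for high-dimensional Wasserstein distance estimation.* Manuscript.

[6] P. Erdős. On sets of distances of $n$ points in Euclidean space. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5:165–169, 1960.

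[7] S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60, 2024. arXiv:2202.10434.

[8] K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

[9] Y.-H. Kim and R. J. McCann. Continuity, curvature, and the general covariance of optimal transportation. *Journal of the European Mathematical Society*, 12:1009–1040, 2010.

[10] T. Liang. On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324, 2019.

[11] T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34, 2024. arXiv:2106.13181.

[12] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

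[13] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[14] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28(4):2663–2688, 2022.

[15] J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25(4A):2620–2648, 2019.
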